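# An elementary proof of the conditional mean squared error expansion in nonlinear cointegrating regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Phillips (2020) obtain the optimal bandwidth for local linear cointegrating regression from a uniform expansion of the conditional mean squared error. Their regressor is exogenous and is the partial sum of a short or long memory linear process. We give a short, self-contained proof of this expansion over their full range of locations and random bandwidths. As in their proof, the smoothness conditions are understood uniformly when the domain grows; otherwise the expansion can fail. A second moment bound and a stopping argument show that the histogram of the regressor is nearly flat, and a pigeonhole count bounds its height from below. No local time theory or weak convergence is used. The same lemmas give asymptotic normality of the estimator, for a narrower range of bandwidths, when the regression function has a locally bounded third derivative and the errors have bounded conditional moments of some order above two.

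*JEL Classification:* C13, C14, C22.

*Key words and phrases:* Bandwidth selection, cointegration, John–Nirenberg inequality, local linear estimation, long memory, stationary increments.

## 1 Introduction

The accuracy of a kernel regression estimate depends on how many observations fall in the kernel window and how they are spread across it. For an integrated regressor this number stays random even after normalization, and it is usually studied through the local time of a limiting process. Jeganathan (2004) and Wang and Phillips (2009) proved convergence of kernel sums to local time. Estimates that are uniform in location were developed by Chan and Wang (2014), Wang (2015) and Duffy (2016, 2017).

Wang and Phillips (2020; hereafter WP) use this theory in their main result, Theorem 2.1, which expands the conditional mean squared error (MSE) of the local linear estimator. Their proof imports four results:

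- an almost sure comparison of kernel sums (Wang, 2015, Theorem 2.30);
- a uniform bound for kernels that integrate to zero (Chan and Wang, 2014; Duffy, 2017);
- convergence to the local time of fractional Brownian motion;
- almost sure positivity of that local time at the origin.

The closest alternative we know is the uniform law of Duffy (2016), which covers more general regressors and could replace the first three. Its proof combines Jeganathan's limit theorem with a martingale decomposition, Orlicz norm estimates and chaining. Positivity is still needed separately.

This paper proves the expansion without any of these results. The expansion is written in terms of an observed kernel sum, so the limit law of that sum is not needed. It is enough to divide the line into equal cells, much shorter than the bandwidth, and to prove two facts: all relevant cells are visited almost equally often, and the cell at the origin is visited often enough. Every kernel sum is then a Riemann sum, for all locations and bandwidths at once.

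Both facts come from classical ideas. For the first, we turn a conditional second moment bound into an exponential tail by the stopping argument of John and Nirenberg (1961). Versions for adapted processes are due to Stroock and Varadhan (2006) and Geiss (2005), and Lê (2022) uses the inequality in just this way to avoid high moment calculations for additive functionals. For the second, we adapt the count of last visits behind the Kesten–Spitzer–Whitman theorem on the range of a random walk (Spitzer, 1964); see also Dekking (1982) on recurrence with stationary increments. Both arguments are given in full.

The model is

$$y_t=m(x_t)+\sigma(x_t)u_t,\qquad t=1,\dots,n. \tag{1.1}$$

Given a kernel $K\ge0$, a location $x$ and a bandwidth $h$, put $z_k=(x_k-x)/h$ and $V_{n,j}=\sum_{k=1}^n z_k^jK(z_k)$. The local linear estimator is

$$\widehat m_L(x)=\frac{\sum_{k=1}^n w_ky_k}{\sum_{k=1}^n w_k},\qquad w_k=K(z_k)(V_{n,2}-z_kV_{n,1}), \tag{1.2}$$

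and is set to zero if the denominator vanishes.

Section 2 states and discusses the results. Section 3 concludes, and Section 4 contains the proofs.

## 2 Main results

We work in the setting of WP. The variables $\eta_j$, $j\in\mathbb Z$, are iid with mean zero and unit variance. Their characteristic function $\psi$ satisfies $|\psi(\lambda)|\le|\lambda|^{-\delta}$ for some $\delta>0$. The increments of the regressor are $\xi_j=\sum_{k\ge0}\phi_k\eta_{j-k}$, where one of the following holds.

**LM.** $\phi_k\sim k^{-\mu}$ with $1/2<\mu<1$. In this case $d=3/2-\mu$.

**SM.** $\sum_k|\phi_k|<\infty$ and $\sum_k\phi_k\ne0$. In this case $d=1/2$.

Fix $0<\delta_0<\min\{d,1-d\}$ and constants $\epsilon_n\to0$ with $\epsilon_n\ge1/\log n$. The locations form a set $\Omega\subset[-n^{d-\delta_0},n^{d-\delta_0}]$, which may grow with $n$. The bandwidth range is

$$\mathcal H_n=[\epsilon_n^{-1}n^{d-1+\delta_0},\ \epsilon_n].$$

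**A1.** (i) $x_t=\xi_1+\dots+\xi_t$. (ii) $\{u_t,\mathcal F_t\}_{t\ge1}$ is a martingale difference sequence with $\mathbb E(u_t^2\mid\mathcal F_{t-1})=1$. (iii) Every $x_t$ is $\mathcal F_0$-measurable.

**A2.** On $\Omega$, the functions $m$ and $\sigma$ are bounded, $m$ is twice continuously differentiable and $\sigma$ is continuous.

**A3.** $K$ is Lipschitz, vanishes outside some interval $[-R,R]$, and satisfies $\int K(t)\,dt=1$ and $\int tK(t)\,dt=0$.

Since $\Omega$ may grow and kernel windows extend beyond it, **A2** is understood in the uniform sense:

$$\begin{gathered}\sup_n\sup_{x\in\Omega}\{|m''(x)|+\sigma^2(x)\}<\infty,\\ \omega(r):=\sup_n\sup_{x\in\Omega,\ |y-x|\le r}\{|m''(y)-m''(x)|+|\sigma^2(y)-\sigma^2(x)|\}\to0\quad\text{as }r\downarrow0.\end{gathered} \tag{2.1}$$

WP use it in this sense in their (4.6), (4.9) and (4.12); see also Remark 2. Write

$$\tau=\int t^2K(t)\,dt>0,\qquad \kappa=\int K^2(t)\,dt,\qquad A_n=\sum_{k=1}^nK(x_k).$$

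**THEOREM 2.1** (WP, Theorem 2.1). *Assume **A1**–**A3**, with **A2** in the sense of (2.1). Let $h=h_n(x_1,\dots,x_n)$ satisfy $P(h\in\mathcal H_n)\to1$. Then, uniformly in $x\in\Omega$,*

$$\mathbb E\big[(\widehat m_L(x)-m(x))^2\mid x_1,\dots,x_n\big]=\frac{\tau^2h^4}{4}[m''(x)]^2+\frac{\kappa\,\sigma^2(x)}{hA_n}+o_P\big[(n^{1-d}h)^{-1}+h^4\big]. \tag{2.2}$$

*If $W$ is an integrable weight function with compact support in $\Omega$, then*

$$\begin{aligned}&\int\mathbb E\big[(\widehat m_L(x)-m(x))^2\mid x_1,\dots,x_n\big]W(x)\,dx\\&\quad=\frac{\tau^2h^4}{4}\int[m''(x)]^2W(x)\,dx+\frac{\kappa}{hA_n}\int\sigma^2(x)W(x)\,dx+o_P\big[(n^{1-d}h)^{-1}+h^4\big].\end{aligned} \tag{2.3}$$

**Remark 1.** The proof is also uniform in $h\in\mathcal H_n$, so the bandwidth in (2.2) may vary with $x$. If $\sigma(x)m''(x)\ne0$, the leading terms are minimized by WP's rule

$$h_{opt}=\Big\{\frac{\kappa\,\sigma^2(x)}{[\tau m''(x)]^2}\Big\}^{1/5}A_n^{-1/5}.$$

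By (4.5) below, $A_n$ has exact order $n^{1-d}$ in probability. For fixed $x$, it follows that $P(h_{opt}\in\mathcal H_n)\to1$ whenever $\delta_0<4(1-d)/5$.

**Remark 2.** For a fixed compact $\Omega$, (2.1) follows from ordinary continuity of $m''$ and $\sigma$ near $\Omega$. This covers (2.2) at a fixed point and (2.3) for a fixed $W$. For growing $\Omega$, it suffices that $m$ and $\sigma$ be bounded, and $m''$ and $\sigma$ uniformly continuous, within a fixed distance of the union of the sets $\Omega$. A second difference of $m$ then bounds $m''$.

Pointwise continuity alone is not enough on a growing domain. Take $\Omega=[-n^{d-\delta_0},n^{d-\delta_0}]$, $m=0$ and $h=\epsilon_n$. Let $\sigma:\mathbb R\to[0,1]$ be continuous, equal to one at the integers $j\ge2$, and zero outside the intervals $[j-2^{-j},j+2^{-j}]$. Put $x=\lfloor n^{d-\delta_0}\rfloor$. By Lemma 4.1, some observation falls within $2^{-x}$ of $x$ with probability at most $Cn2^{-x}+o(1)\to0$. So the left side of (2.2) is zero with probability tending to one, while $\kappa/(hA_n)$ has exact order $(n^{1-d}h)^{-1}$.

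The lemmas behind Theorem 2.1 also yield WP's central limit theorem, once its moment condition is put in conditional form. Let $\mathcal X=\sigma(x_1,x_2,\dots)$ and

$$\mathcal H_{1n}=[\epsilon_n^{-1}n^{d-1+\delta_0},\ \epsilon_nn^{(d-1)/7}].$$

**THEOREM 2.2.** *Assume **A1**–**A3** and fix $x\in\Omega$. Suppose that $m^{(3)}$ is bounded near $x$ and that $\Gamma:=\sup_k\mathbb E(|u_k|^{2+\nu}\mid\mathcal X)<\infty$ almost surely for some $\nu>0$. If $h=h_n(x_1,\dots,x_n)$ and $P(h\in\mathcal H_{1n})\to1$, then*

$$V_{n,0}^{1/2}\Big[\widehat m_L(x)-m(x)-\frac{\tau h^2}{2}m''(x)\Big]\to_D\mathcal N\big(0,\kappa\,\sigma^2(x)\big). \tag{2.4}$$

**Remark 3.** WP assume $\sup_k\mathbb E|u_k|^{2+\nu}<\infty$. This is the same as our condition when the errors are independent of the regressor, the case described in their Remark 5. Under **A1** alone, the unconditional bound does not imply (2.4).

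To see this, take $m=0$, $\sigma=1$ and $x=0$. Let $\zeta_k,\zeta_k'$, $k\ge1$, be symmetric variables, independent of each other and of $\mathcal X$, with $|\zeta_k|=1$ and $P(|\zeta_k'|=k)=k^{-2}=1-P(\zeta'_k=0)$. Put $u_k=\zeta_k'$ if $|x_k|\le1$, and $u_k=\zeta_k$ otherwise. Then **A1** holds with $\mathcal F_t=\mathcal X\vee\sigma(\zeta_k,\zeta_k':k\le t)$, and Lemma 4.1 gives

$$\mathbb E|u_k|^{2+d}\le1+k^dP(|x_k|\le1)\le C.$$

For large $n$ the estimator uses only observations with $|x_k|\le1$. Almost surely only finitely many $\zeta_k'$ are nonzero, so by (4.8) the left side of (2.4) tends to zero in probability.

## 3 Conclusion

The conditional MSE expansion rests on two properties of the regressor. Its $k$-step predictive density is smooth on the scale $k^d$, which makes the histogram flat. Its increments are stationary and $\mathbb Ex_n^2=O(n^{2d})$, which forces enough returns to the origin. Local time theory identifies the limit law of $A_n/n^{1-d}$, which our argument does not do, but that law plays no part in the expansion or the bandwidth rule.

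Exogeneity enters the proof of Theorem 2.1 only when the MSE is split into squared bias and variance. Endogenous regressors and bandwidths that depend on the responses are not treated here.

## 4 Proofs

Throughout, $C,c_1,c_2,\dots$ are positive nonrandom constants that do not depend on $n$ or on the running indices. Put $x_0=0$, $\mathcal G_s=\sigma(\eta_j:j\le s)$ and $\mathbb E_s=\mathbb E(\cdot\mid\mathcal G_s)$.

The first lemma collects the estimates we need for the linear process. Fourier bounds of this kind are standard; compare Jeganathan (2004) and Wang and Phillips (2009).

**LEMMA 4.1.** *(i) $\mathbb Ex_t^2\le Ct^{2d}$. (ii) There is $k_0$ such that, for all $s\ge0$ and $k\ge k_0$, the variable $x_{s+k}$ has a conditional density $p$ given $\mathcal G_s$ with $p\le Ck^{-d}$ and $|p'|\le Ck^{-2d}$.*

*Proof.* Let $a_i=\phi_0+\dots+\phi_i$, with $a_i=0$ for $i<0$. Under either **LM** or **SM**, $|a_i|/i^{d-1/2}$ has a positive finite limit, and

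$$x_t=\sum_{i\ge0}(a_i-a_{i-t})\eta_{t-i}.$$

(i) Under **SM**, Minkowski's inequality gives $(\mathbb Ex_t^2)^{1/2}\le t^{1/2}\sum_k|\phi_k|$. Under **LM**, $|a_i-a_{i-t}|$ is at most $Ct^{d-1/2}$ for $i\le2t$ and at most $Cti^{-\mu}$ for $i>2t$. The squares sum to at most $Ct^{2d}$.

(ii) We have $|\psi(\lambda)|<1$ for $\lambda\ne0$, since otherwise $|\psi|$ would equal one at all integer multiples of $\lambda$. So the ratio $-\log|\psi(\lambda)|/\log(1+\lambda^2)$ is continuous on $\lambda\neq0$ with values in $(0,\infty]$. It tends to $1/2$ at zero and has lower limit at least $\delta/2$ at infinity. Hence $|\psi(\lambda)|\le(1+\lambda^2)^{-c_1}$ for all $\lambda$.

Now $x_{s+k}$ is a $\mathcal G_s$-measurable variable plus $\sum_{0\le i<k}a_i\eta_{s+k-i}$, which is independent of $\mathcal G_s$. For large $k$, at least $k/3$ of these coefficients satisfy $a_i^2\ge c_2k^{2d-1}$. The characteristic function of the sum therefore has modulus at most

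$$(1+c_2k^{2d-1}\lambda^2)^{-c_1k/3}\le(1+c_3k^{2d}\lambda^2)^{-2},$$

by Bernoulli's inequality with exponent $c_1k/6\ge1$. Fourier inversion gives both bounds. $\square$

The next lemma is the John–Nirenberg argument.

**LEMMA 4.2.** *Let $X_t$ be $\mathcal G_t$-measurable with $|X_t|\le1$, and put $S_t=X_1+\dots+X_t$. Suppose that for constants $\beta_1,\beta_2\ge1$ and all $0\le s<n$,*

$$\sum_{t=s+1}^n\mathbb E_s|X_t|\le\beta_1,\qquad\sum_{t=s+1}^n|\mathbb E_sX_t|\le\beta_2\qquad a.s.$$

*With $\beta=(3\beta_1\beta_2)^{1/2}$, we have $P(|S_n|>5q\beta)\le2^{-q}$ for every integer $q\ge1$.*

*Proof.* Expanding the square and conditioning gives

$$\mathbb E_s(S_n-S_s)^2=\mathbb E_s\sum_{t=s+1}^nX_t\{X_t+2\mathbb E_t(S_n-S_t)\}\le\beta_1(1+2\beta_2)\le\beta^2.$$

Thus $\mathbb E_s|S_n-S_s|\le\beta$. The same bound holds at any stopping time $T\le n$, as is seen by splitting on the value of $T$. By the triangle inequality, $\mathbb E_T|S_{T'}-S_T|\le2\beta$ for stopping times $T\le T'\le n$.

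Let $T_0=0$. Let $T_{q+1}$ be the first $t\in(T_q,n]$ with $|S_t-S_{T_q}|\ge4\beta$, or $\infty$ if there is none. Markov's inequality, applied conditionally with $T=T_q\wedge n$ and $T'=T_{q+1}\wedge n$, gives

$$P(T_{q+1}<\infty)\le\tfrac12P(T_q<\infty).$$

So $P(T_q<\infty)\le2^{-q}$. If $T_q=\infty$, then $S_n$ is a sum of at most $q$ displacements, each of size at most $4\beta+1\le5\beta$. $\square$

We now introduce the histogram. Fix $0<\alpha<1-d$ and define the cell width, the cells and their counts by

$$b=n^{d-1+\alpha},\qquad I_j=[jb,(j+1)b),\qquad N_j=\#\{1\le t\le n:x_t\in I_j\}.$$

Let $\theta=(1-d)/(2d)$, so that $0<\theta<1$ and $d(1+\theta)<1$.

**LEMMA 4.3.** *With probability tending to one, for all $|j|\le n$,*

$$|N_j-N_0|\le Cn^\alpha\big\{n^{-\alpha}+(|j|b/n^d)^\theta\big\}^{1/2}\log n. \tag{4.1}$$

*Proof.* Take $X_t=\mathbf 1\{x_t\in I_j\}-\mathbf 1\{x_t\in I_0\}$. The two cells are translates of each other by $r=|j|b$. For $k\ge k_0$, Lemma 4.1(ii) gives

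$$\mathbb E_s|X_{s+k}|\le Cbk^{-d},\qquad|\mathbb E_sX_{s+k}|\le Cbk^{-d}\min\{1,r/k^d\}\le Cbk^{-d}(r/k^d)^\theta.$$

Sum over $k\le n$, bounding each term with $k<k_0$ by one. Since $bn^{1-d}=n^\alpha$, Lemma 4.2 applies with

$$\beta_1=Cn^\alpha,\qquad\beta_2=C\{1+n^\alpha(r/n^d)^\theta\}.$$

With $q=\lceil2\log_2n\rceil$, the probability that (4.1) fails for some $|j|\le n$ is at most $(2n+1)n^{-2}$. $\square$

The following count takes the place of both the convergence to local time and the positivity of the limit.

**LEMMA 4.4.** *$N_0/n^\alpha=O_P(1)$ and $n^\alpha/N_0=O_P(1)$.*

*Proof.* Lemma 4.1(ii) gives $\mathbb EN_0\le k_0+Cb\sum_{k\le n}k^{-d}\le Cn^\alpha$, which proves the first claim. For the second, let

$$M_t=\#\{1\le k\le n:|x_{t+k}-x_t|<b\}.$$

The increments are stationary, so every $M_t$ has the law of $M_0$.

Let $q$ be a positive integer. If $1\le t\le n$ and $M_t<q$, then $t$ is one of the last $q$ times in $\{1,\dots,n\}$ at which the cell containing $x_t$ is visited. Each cell therefore accounts for at most $q$ such times. At most $2L/b+2$ cells meet $[-L,L]$, so

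$$\sum_{t=1}^n\mathbf 1\{M_t<q\}\le q(2L/b+2)+\sum_{t=1}^n\mathbf 1\{|x_t|>L\}.$$

Taking expectations and using Lemma 4.1(i), we get

$$P(M_0<q)\le\frac qn\Big(\frac{2L}b+2\Big)+\frac{Cn^{2d}}{L^2}.$$

For $\varepsilon>0$, choose $L=n^d/\varepsilon$ and $q=\lceil\varepsilon^3n^\alpha\rceil$. This yields $\limsup_nP(M_0<\varepsilon^3n^\alpha)\le C\varepsilon^2$. Finally, $M_0\le N_{-1}+N_0=2N_0+o_P(n^\alpha)$ by (4.1), and the second claim follows. $\square$

The last lemma is deterministic. It is the usual equivalent kernel calculation (Fan and Gijbels, 1996), with the histogram in place of a design density. Write $A=N_0/b$ and $\ell_k=w_k/\sum_iw_i$.

**LEMMA 4.5.** *There is $\rho_0>0$, depending only on $K$, with the following property. Let $x\in\mathbb R$, $h>0$ and $b/h\le\rho\le\rho_0$. Suppose that $N_0>0$ and that $|N_j/N_0-1|\le\rho$ for every cell meeting $[x-Rh,x+Rh]$. Then $\sum_kw_k>0$, $0\le\ell_k\le C/(hA)$, and*

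$$\frac{V_{n,0}}{hA}=1+O(\rho),\qquad\sum_k\ell_kz_k^2=\tau+O(\rho),\qquad hA\sum_k\ell_k^2=\kappa+O(\rho), \tag{4.2}$$

*with constants depending only on $K$.*

*Proof.* Let $g$ be Lipschitz and vanish outside $[-R,R]$. Let $g_j$ be the average of $y\mapsto g((y-x)/h)$ over $I_j$. Then $\sum_jg_j=(h/b)\int g$, and $g(z_k)=g_j+O(\rho)$ when $x_k\in I_j$. Summing over the $O(h/b)$ cells that meet the window gives

$$\sum_kg(z_k)=\sum_jN_j\{g_j+O(\rho)\}=N_0\sum_j\{g_j+O(\rho)\}=hA\Big\{\int g+O(\rho)\Big\}. \tag{4.3}$$

In particular, $V_{n,0}$, $V_{n,1}$ and $V_{n,2}$, divided by $hA$, are within $O(\rho)$ of $1$, $0$ and $\tau$. For small enough $\rho_0$, it follows that $\sum_kw_k=V_{n,0}V_{n,2}-V_{n,1}^2>0$ and, uniformly in $k$,

$$\ell_k=\frac{K(z_k)}{hA}\{1+O(\rho)\}\ge0.$$

Now apply (4.3) to $g(t)=t^2K(t)$ and $g(t)=K^2(t)$. $\square$

### 4.1 Proof of Theorem 2.1

Take $\alpha=\delta_0$, so that $b/h\le\epsilon_n$ for all $h\in\mathcal H_n$. Put

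$$\rho_n=\epsilon_n+b+\max\big\{|N_j/N_0-1|:\ |j|b\le2n^{d-\delta_0}\big\}, \tag{4.4}$$

with $\rho_n=\infty$ if $N_0=0$. The indices here satisfy $|j|\le n$ for large $n$, so $\rho_n=o_P(1)$ by Lemmas 4.3 and 4.4.

We work on the event $\{\rho_n\le\rho_0,\ h\in\mathcal H_n\}$, which is determined by $x_1,\dots,x_n$ and has probability tending to one. For large $n$, Lemma 4.5 applies there with $\rho=\rho_n$ to every pair in $\Omega\times\mathcal H_n$. It also applies to location $0$ and bandwidth $1$, for which $V_{n,0}=A_n$. Together with Lemma 4.4, this gives

$$A_n=A\{1+O(\rho_n)\},\qquad A_n/n^{1-d}=O_P(1),\qquad n^{1-d}/A_n=O_P(1). \tag{4.5}$$

By **A1**, given $x_1,\dots,x_n$ the errors are uncorrelated, with mean zero and unit variance. The conditional MSE is therefore $B^2+D$, where

$$B=\sum_k\ell_k\{m(x_k)-m(x)\},\qquad D=\sum_k\ell_k^2\sigma^2(x_k).$$

Only terms with $|x_k-x|\le Rh$ contribute, and $\sum_k\ell_kz_k=0$ by (1.2). Put $\gamma_n=\rho_n+\omega(R\epsilon_n)=o_P(1)$. Taylor's theorem, (2.1), (4.2) and (4.5) give, for some points $x_k^*$ between $x$ and $x_k$,

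$$B=\frac{h^2}2\sum_k\ell_kz_k^2\,m''(x_k^*)=\frac{h^2}2\{\tau m''(x)+O(\gamma_n)\}, \tag{4.6}$$

$$D=\frac{\kappa\,\sigma^2(x)+O(\gamma_n)}{hA_n}. \tag{4.7}$$

Neither $\gamma_n$ nor the implied constants depend on $x$ or $h$. Since $A_n^{-1}=O_P(n^{d-1})$, this proves (2.2). Integrating against $W$ proves (2.3). $\square$

### 4.2 Proof of Theorem 2.2

Keep the notation above and work on the event $\{\rho_n\le\rho_0,\ h\in\mathcal H_{1n}\}$. Put $v_k=V_{n,0}^{1/2}\ell_k\sigma(x_k)$ on this event and $v_k=0$ off it. The left side of (2.4) is

$$\sum_kv_ku_k+V_{n,0}^{1/2}\{B-\tau h^2m''(x)/2\}.$$

*The stochastic term.* The $v_k$ are bounded and $\mathcal X$-measurable. Lemma 4.5, (4.7) and $hA\ge N_0\to_P\infty$ give

$$\sum_kv_k^2\to_P\kappa\,\sigma^2(x),\qquad\max_k|v_k|\to_P0. \tag{4.8}$$

We use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) in its Lyapunov form. It states that square integrable martingale differences $Y_{nk}$ satisfy $\sum_kY_{nk}\to_D\mathcal N(0,v)$ if $\sum_k\mathbb E(Y_{nk}^2\mid\mathcal F_{k-1})\to_Pv$ for a constant $v$ and

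$$\Lambda_n:=\sum_k\mathbb E(|Y_{nk}|^{2+\nu}\mid\mathcal F_{k-1})\to_P0.$$

For $Y_{nk}=v_ku_k$, the first condition is in (4.8). The second follows by the conditional Markov inequality from

$$\mathbb E(\Lambda_n\mid\mathcal X)\le\Gamma\max_k|v_k|^\nu\sum_kv_k^2\to_P0.$$

*The bias term.* Put $e_n=n^{1-d}$ and $\Delta=|\sum_k\ell_kz_k^2-\tau|$. In (4.6) we now have $m''(x_k^*)=m''(x)+O(h)$. Also $V_{n,0}=O_P(e_nh)$, so the bias term is

$$O_P\big\{(e_nh^7)^{1/2}+(e_nh^5)^{1/2}\Delta\big\}.$$

The first part tends to zero because $e_nh^7\le\epsilon_n^7$. On the event $h\le e_n^{-1/5}$, the second part is at most $\Delta=O(\rho_n)$.

On the event $h>e_n^{-1/5}$, use the histogram with $\alpha=(1-d)/2$ instead. Then $b=n^{-\alpha}=n^{-d\theta}=e_n^{-1/2}$ and $b/h\le e_n^{-3/10}$. For large $n$, the cells meeting the window have $|j|b\le|x|+1$. Lemmas 4.3 and 4.4 give $\max_j|N_j/N_0-1|=O_P(e_n^{-1/4}\log n)$ over these cells, so $\Delta=O_P(e_n^{-1/4}\log n)$ by Lemma 4.5. Since $(e_nh^5)^{1/2}\le e_n^{1/7}$, the second part is again $o_P(1)$. This proves (2.4). $\square$
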